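\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Span}[1]{\operatorname{span}\{#1\}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\ddiff}{d_{\mathrm{diff}}}
\newcommand{\dprol}{d_{\mathrm{prol}}}
\newcommand{\Real}{\mathbb{R}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Linearization of Flat Multi-Input Systems via Prolongations\\ Can Be Arbitrarily Far from Minimal}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

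\begin{abstract}
We ask how many integrators are needed to render a differentially flat system locally static feedback linearizable when they may only be added by prolonging inputs. A new static input transformation is allowed before every single prolongation, and the flat output is not prescribed. A lower bound is the differential difference $d$, the least dimension of a linearizing endogenous dynamic feedback. We prove that this bound is attained whenever $d\le 3$, but that no function of $d$ is an upper bound: for every $m\ge 21$, there is a quadratic system with $m$ inputs and $d\le 65$ that needs at least $m-20$ prolongations. Linear growth in $m$ is the worst possible, since $d+m(d-1)$ prolongations suffice for $d\ge1$. We also give a flat seven-input system whose differential difference increases under every one-fold prolongation. For general multi-input systems, the distance to static feedback linearizability therefore cannot be reduced one prolongation at a time.
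\end{abstract}

\section{Introduction}

Many design methods for nonlinear control systems start by transforming the system into chains of integrators. The systems for which an endogenous dynamic feedback achieves this are the \emph{differentially flat} ones \cite{FLMR95,FLMR99}. A system
\begin{equation}\label{eq:sys}
\dot x=f(x,u)
\end{equation}
with $n$ states and $m$ inputs is flat if there are $m$ functions
\begin{equation}\label{eq:output}
y=\varphi(x,u,\dot u,\ldots,u^{(\nu)}),
\end{equation}
called a \emph{flat output}, from which $x$ and $u$ can be recovered without integration. The flat output is \emph{$(x,u)$-flat} if $\nu=0$.

The simplest flat systems are the \emph{static feedback linearizable} (SFL) ones, which are characterized in \cite{JR80}. The distance of a flat system from this class is measured by its \emph{differential difference} $\ddiff$, the least number of states of an endogenous dynamic feedback that renders it SFL.

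Constructive results usually build this feedback from \emph{prolongations}, i.e., integrators placed in front of inputs. Prolongations of the original inputs are treated in \cite{CLM91,ST96,Lev23}. If the inputs may first be transformed, prolongations reach the minimum $\ddiff$ in several important cases \cite{NR17,GKS20,GKS23}. Alternating input transformations and one-fold prolongations are used for two-input systems in \cite{NRL25}.

Hartl, Gst\"ottner and Sch\"oberl \cite{HGS26} take up the question for more than two inputs. For a given flat output, they derive conditions under which one input transformation and a minimal number of prolongations yield an SFL system, with detailed results for three inputs. They propose to work toward flatness tests in which suitable prolongations successively reduce the distance to an SFL system. This raises a question about the systems themselves, independent of any flat output: does a flat system that is not SFL always admit a prolongation that lowers $\ddiff$? If not, is the number of prolongations needed at least bounded in terms of $\ddiff$?

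We show that both answers are negative in general. Let $\dprol$ be the least number of one-fold prolongations that render a system SFL, where an arbitrary static input transformation may precede each of them. Our results, all of which are local, are the following.
\begin{enumerate}[label=\Alph*)]
\item Every flat system that is not SFL satisfies $\ddiff\le\dprol\le\ddiff+m(\ddiff-1)$. If $\ddiff\le3$, then $\dprol=\ddiff$, for any number of inputs.
\item For all $q\ge1$ and $m\ge 8q+13$, there is a system with $m$ inputs and a quadratic right-hand side such that
\[
\ddiff\le 65q^2,\qquad \dprol\ge q\,(m-8q-12).
\]
This is our main result. For each fixed bound $d\ge65$ on the differential difference, the worst case of $\dprol$ is thus exactly of order $m$.
\item There is a flat system with seven inputs for which every one-fold prolongation raises $\ddiff$ by at least six.
\end{enumerate}
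The lower bounds cover all smooth input transformations and all flat outputs, with no restriction on $\nu$.

Section~\ref{sec:notation} fixes the terminology, and Section~\ref{sec:known} reviews the cases in which prolongations were known to be minimal. The results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\section{Notation and Terminology}\label{sec:notation}

We follow the notation of \cite{HGS26}. Superscripts label components, except that $\theta^i$ is a power of the scalar $\theta$. Subscripts in square brackets denote time derivatives, and $y^j_{[a,b]}=(y^j_{[a]},\ldots,y^j_{[b]})$, which is empty for $a>b$. For a multi-index $R=(r^1,\ldots,r^m)$, we write $y_{[0,R]}=(y^1_{[0,r^1]},\ldots,y^m_{[0,r^m]})$ and $|R|=\sum_j r^j$. The Euclidean norm is $\|\cdot\|$.

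We assume $\operatorname{rank}\partial_uf=m$. Functions are real and smooth, and each depends on finitely many of the coordinates $(x,u,u_{[1]},\ldots)$. Open sets refer to these coordinates. The time derivative along \eqref{eq:sys} is denoted by $D$. It acts on functions and one-forms and commutes with $\dd$.

In proofs, we tacitly pass to smaller nonempty open sets on which the ranks under consideration are constant, and on which each function under consideration vanishes either identically or nowhere. A property holds \emph{at generic points} if it holds near every point of a dense open set.

\subsection{Flatness and the Differential Difference}

\begin{definition}
The $m$ functions \eqref{eq:output} form a flat output on an open set if there
\[
x=F_x(y_{[0,R-1]}),\qquad u=F_u(y_{[0,R]})
\]
for some multi-index $R$. With $R$ minimal, we set $\ddiff(\varphi)=|R|-n$. The differential difference $\ddiff$ of the system is the minimum of $\ddiff(\varphi)$ over all flat outputs on all nonempty open sets.
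\end{definition}

The differentials of a flat output and of all its derivatives are linearly independent, see \cite{KSS16}. Hence the $y^j_{[k]}$ can serve as coordinates. The flat output yields a linearizing endogenous dynamic feedback with $\ddiff(\varphi)$ states, see \cite[Sec.~II]{HGS26}.

For a one-form $\omega$, let $\ord_j\omega$ be the largest $k$ such that $\dd y^j_{[k]}$ occurs in $\omega$, and $-\infty$ if there is none. For a function $F$, we put $\ord_jF=\ord_j\dd F$, and for a tuple we take the maximum. Then
\begin{equation}\label{eq:ord}
\ord_j D\omega=\ord_j\omega+1,
\end{equation}
and $D\omega$ has the same leading coefficient as $\omega$. Since $u$ is a function of $(x,\dot x)$, the state depends on every component of the flat output, and $r^j=\ord_jx+1\ge1$.

\subsection{Iterated Prolongations}

Let $X=\Span{\dd x}$ be the \emph{state codistribution}, and let
\[
X^{(k)}=\Span{\dd x_{[0,k]}}=\Span{\dd x,\dd u_{[0,k-1]}},\qquad k\ge0.
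\]
Considering the highest input derivative in a one-form $\omega$ shows that
\begin{equation}\label{eq:shift}
D\omega\in X^{(k+1)}\quad\Longrightarrow\quad\omega\in X^{(k)}.
\end{equation}
We also use integration by parts. For a function $g$ and a function or one-form $\alpha$,
\begin{equation}\label{eq:parts}
g\,D^k\alpha=\sum_{i=0}^k(-1)^{k-i}\binom ki D^i\bigl(g_{[k-i]}\,\alpha\bigr).
\end{equation}
In particular, for any tuple $h$ of functions, every $\omega\in\Span{\dd h_{[0,k]}}$ has the form
\begin{equation}\label{eq:split}
\omega=D\omega'+\omega'',\qquad \omega'\in\Span{\dd h_{[0,k-1]}},\quad\omega''\in\Span{\dd h}.
\end{equation}

\begin{definition}
A \emph{one-fold prolongation} consists of an invertible input transformation $\hat u=\phi(x,u)$, after which $\hat u^1$ is appended to the state and $\hat u^1_{[1]}$ replaces it as an input. An \emph{iterated prolongation of length $\ell$} is a sequence of $\ell$ such steps, each applied to the result of the preceding one. The \emph{prolongation number} $\dprol$ is the least length of an iterated prolongation that is SFL on some nonempty open set.
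\end{definition}

An iterated prolongation is thus the same as a chain of state codistributions
\begin{equation}\label{eq:chain}
X=X_0\subset\cdots\subset X_\ell,\qquad X_{i+1}=X_i+\Span{\dd \phi_i},\quad \dd \phi_i\in X_i^{(1)}\setminus X_i.
\end{equation}
All systems in the chain have the same flat outputs. The last one is SFL if and only if
\begin{equation}\label{eq:end}
X_\ell=\Span{\dd y_{[0,\bar R-1]}}
\end{equation}
for a flat output $y$ and a multi-index $\bar R=(\bar r^1,\ldots,\bar r^m)$. In that case $y$ is a \emph{linearizing output}. Since $\bar R\ge R$, we have $\dprol\ge\ddiff$.

The prolongations of \cite[Def.~2]{HGS26} are the special case in which the inputs are transformed only once. Lower bounds on $\dprol$ therefore apply to them as well.

\section{Known Results on Minimal Prolongations}\label{sec:known}

The equality $\dprol=\ddiff$ holds for $\ddiff=1$ and any number of inputs \cite{NR17}, and for two-input systems with $\ddiff\le2$ \cite{GKS23}.

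For an $(x,u)$-flat output $\varphi$ of a two-input system, one input transformation and $\ddiff(\varphi)$ prolongations suffice \cite{GKS20}. For three inputs, a single transformation suffices under additional conditions \cite{HGS26}. With repeated transformations, an $(x,u)$-flat output is handled for any $m$ by the dynamic extension algorithm of input-output decoupling, see \cite{DM85} and, for minimality, \cite{HNW92}.

A gap between $\dprol$ and $\ddiff$ can thus only be caused by flat outputs that depend on derivatives of the inputs. Such flat outputs cannot always be avoided \cite{GKS22}. This alone does not produce a gap, since a flat output may depend on derivatives of exactly those inputs that are prolonged.

To control all flat outputs at once, we differentiate the system equations twice with respect to the highest derivatives of a flat output. This idea comes from the ruled manifold criterion of Sluis \cite{Slu93} and Rouchon \cite{Rou94}.

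\section{Main Results}\label{sec:main}

We first bound $\dprol$ from above. We then construct the systems that give the lower bounds.

\subsection{Upper Bounds for Arbitrary Flat Systems}

\begin{theorem}\label{thm:upper}
Let $\varphi$ be a flat output of \eqref{eq:sys} with $d=\ddiff(\varphi)\ge1$, and let $\nu\ge0$ be minimal in \eqref{eq:output}. Then the following hold at generic points of the domain of $\varphi$.
\begin{enumerate}[label=\alph*)]
\item There is an iterated prolongation of length $d+m\nu$ with $\varphi$ as a linearizing output, and $\nu\le d-1$.
\item If $d\le3$, there is one of length $d$.
\end{enumerate}
\end{theorem}

The construction in a) is essentially the dynamic extension algorithm.

\begin{proof}
Put $Z=\Span{\dd y_{[0,R-1]}}$, $Z^-=\Span{\dd y_{[0,R-2]}}$ and $Z_k=Z\cap X^{(k)}$, so that $Z_0=X$. Let $k\ge1$ and $\omega\in Z_{k+1}\setminus Z_k$. By \eqref{eq:split}, $\omega=D\omega'+\omega''$ with $\omega'\in X^{(k)}$ and $\omega''\in X$. Since $D\omega'\in Z$, \eqref{eq:ord} gives $\omega'\in Z^-$. Since $\omega\notin X^{(k)}$, we obtain
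\begin{equation}\label{eq:down}
\omega'\in (Z^-\cap Z_k)\setminus Z_{k-1}.
\end{equation}
Hence the sequence $Z_k$ increases strictly until it reaches $Z$. Thus $Z\subset X^{(d)}$, which proves $\nu\le d-1$.

\emph{Item a):} Prolong all inputs $\nu$ times. This takes $m\nu$ steps, replaces $R$ by $R+\nu$, and leaves $d$ unchanged. We may therefore assume $\dd y\in X^{(1)}$. If $X\ne Z$, choose $j$ and the least $k$ such that $\dd y^j_{[k]}\in Z\setminus X$. Then $\dd y^j_{[k]}\in X^{(1)}$, so $y^j_{[k]}$ can be prolonged. After $d$ such steps we arrive at $Z$.

\emph{Item b):} By induction, it suffices to find a function $\phi$ with $\dd\phi\in Z_1\setminus X$ whenever $X$ has codimension $1$, $2$ or $3$ in $Z$. If $Z=Z_1$, one of the functions $y_{[0,R-1]}$ will do. Otherwise, \eqref{eq:down} with $k=1$ shows that $Z^-\cap Z_1\not\subset X$. If now $Z^-\subset X^{(1)}$, one of the functions $y_{[0,R-2]}$ will do.

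In the remaining case, $Z\not\subset X^{(2)}$ by \eqref{eq:shift}. Hence $Z=Z_3$ and $\dim Z_k=\dim X+k$ for $k\le3$. By \eqref{eq:shift} again, $Z^-\subset Z_2$. The codistribution $X+Z^-$ strictly contains $Z_1$, so
\[
Z_2=X+Z^-=\Span{\dd x,\dd\chi^1,\dd\chi^2}
\]
with $\chi^1,\chi^2$ among the functions $y_{[0,R-2]}$. After exchanging them if necessary,
\[
Z_1=X+\Span{\dd\chi^2-\kappa\,\dd\chi^1}
\]
with a unique function $\kappa$. We determine $\kappa$ in two ways.

First, $Z_1=Z_2\cap X^{(1)}$ shows that $\kappa$ is a function of $(x,u,u_{[1]})$. Second, \eqref{eq:shift} and \eqref{eq:down} give
\[
Z_1=X+\{\omega\in Z^-: D\omega\in Z_2\}.
\]
Since $Z^-\subset Z_2$, the condition $D\omega\in Z_2$ is a system of linear algebraic equations for the coefficients of $\omega$. Its matrix depends only on $y_{[0,R-1]}$, and hence so does $\kappa$.

It follows that $\dd\kappa\in Z\cap X^{(2)}=Z_2$, i.e., $\kappa=\kappa(x,\chi)$. A first integral $\phi(x,\chi)$ of $\partial_{\chi^1}+\kappa\,\partial_{\chi^2}$ with $\partial_{\chi^2}\phi\neq0$ has the required property.
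\end{proof}

\subsection{Bounded Differential Difference and Unbounded Prolongation Number}

Both lower bounds use the same building block. Fix $q\ge1$ and put $M=2q+3$. Let
\[
\xi=(\xi^0,\ldots,\xi^M),\qquad s=(s^0,\ldots,s^q),\qquad v=(\xi,s)\in\Real^{3q+5}.
\]
On $\Real^{M+1}$, consider the curve $\lambda(\theta)=(1,\theta,\ldots,\theta^M)$ and the symmetric bilinear form
\[
B(w,\tilde w)=\sum_{i=0}^{2q+2}(-1)^i\binom{2q+2}{i}w^i\,\tilde w^{2q+2-i}.
\]
This form does not involve the last component, and it satisfies
\begin{equation}\label{eq:kernel}
B(\lambda(\theta),\lambda(\vartheta))=(\vartheta-\theta)^{2q+2}.
\end{equation}
The \emph{core system} is
\begin{equation}\label{eq:core}
\xi_{[q]}=w,\qquad s^i_{[q]}=u^i\quad(0\le i<q),\qquad \sum_{i=1}^q s^i_{[i]}=\tfrac12B(w,w)+\xi^M.
\end{equation}
Its state is $v_{[0,q-1]}$, and its $3q+4$ inputs are $w,u^0,\ldots,u^{q-1}$. The last equation determines $s^q_{[q]}$.

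Define the quadratic forms
\begin{equation}\label{eq:quadrics}
Q^0(v)=\xi^0s^0-\sum_{i=1}^q(s^i)^2,\qquad Q^i(v)=\xi^0\xi^{i+1}-\xi^1\xi^i\quad(1\le i<M),
\end{equation}
and put $\Phi(v)=(v,Q^0(v),\ldots,Q^{M-1}(v))\in\Real^{5q+8}$. For $p\ge1$, the system $\Sigma_{q,p}$ consists of \eqref{eq:core} and
\begin{subequations}\label{eq:main}
\begin{gather}
z_{[4q]}=\Phi(v)+e,\qquad e_{[3q]}=u_e,\label{eq:main_a}\\
c_{[6q]}=\xi^0,\qquad \dot\zeta=c-\|\dot\eta\|^2,\qquad \eta_{[7q+1]}=u_\eta,\label{eq:main_b}
\end{gather}
\end{subequations}
where $z,e\in\Real^{5q+8}$, $c,\zeta\in\Real$ and $\eta\in\Real^p$. The additional inputs are $u_e$ and $u_\eta$. In first-order form, the right-hand side is a polynomial of degree two, and
\begin{equation}\label{eq:dims}
\begin{aligned}
m&=8q+12+p,\\
n&=q(3q+5)+7q(5q+8)+6q+1+(7q+1)p.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
For all $q,p\ge1$, the system $\Sigma_{q,p}$ has the following properties.
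\begin{enumerate}[label=\alph*)]
\item At generic points, it has a flat output with $\ddiff(\varphi)\le33q^2+32q\le65q^2$.
\item Every iterated prolongation that is SFL on some nonempty open set has length at least $qp=q(m-8q-12)$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. Its mechanism is as follows. Unless $w^0$ is in effect prolonged $q$ times, \eqref{eq:main_a} forces the flat parameterization of $\xi$ to move along a direction $\lambda(\theta)$, where $\theta$ solves
\begin{equation}\label{eq:root}
\theta^M+(-1)^qB(\lambda(\theta),w_{[q]})=0.
\end{equation}
A general endogenous feedback can carry $\theta$ as a state without carrying $w$. An iterated prolongation cannot reach such a feedback, because the inputs it would have to prolong already depend on $\theta$. Finally, \eqref{eq:main_b} ties $w^0$ to the $p$ inputs $u_\eta$, so that prolonging $w^0$ entails prolonging all of them.

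\begin{corollary}\label{cor:worst}
Let $L(m,d)$ be the largest prolongation number of a flat system with $m$ inputs and $\ddiff\le d$. Then $L(m,d)\le d$ for $d\le3$. For $d\ge65$, $q=\lfloor\sqrt{d/65}\rfloor$ and $m\ge8q+13$,
\[
q\,(m-8q-12)\le L(m,d)\le d+m(d-1).
\]
In particular, no function of $\ddiff$ alone bounds $\dprol$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} to a flat output with $\ddiff(\varphi)=\ddiff$, and Theorem~\ref{thm:main} with $p=m-8q-12$.
\end{proof}

\begin{remark}
The gap also occurs for control-affine systems. Prolonging all inputs once makes a system control-affine, preserves $\ddiff(\varphi)$, and lowers $\dprol$ by at most $m$. From $\Sigma_{2,p}$ we obtain control-affine systems with $\ddiff\le196$ and $\dprol\ge m-56$.
\end{remark}

\subsection{A System for Which Every One-Fold Prolongation Increases the Distance}

Take the core system with $q=1$, so that $\xi,w\in\Real^6$ and $s\in\Real^2$, on the domain $\|w\|<1/6$. Let $\tilde Q(v)$ consist of the eleven linearly independent quadratic forms
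\begin{equation}\label{eq:quadrics7}
\|s\|^2-\|\xi\|^2,\qquad \xi^i\xi^{k+1}-\xi^{i+1}\xi^k\quad(0\le i<k\le4),
\end{equation}
and put $\tilde\Phi(v)=(v,\tilde Q(v))\in\Real^{19}$. The system $\Sigma_*$ consists of this core system and
\begin{equation}\label{eq:seven}
z_{[3]}=\tilde\Phi(v).
\end{equation}
It has the seven inputs $(w,u^0)$ and $65$ states.

\begin{theorem}\label{thm:seven}
The system $\Sigma_*$ is flat at generic points. Every flat output $\varphi$ of an iterated prolongation of $\Sigma_*$ of length $\ell\ge1$ satisfies, as a flat output of the prolonged system,
\[
\ddiff(\varphi)\ge\ddiff(\Sigma_*)+7-\ell.
\]
In particular, every iterated prolongation of length $1\le\ell\le6$ strictly increases the differential difference, and $\dprol(\Sigma_*)\ge\ddiff(\Sigma_*)+7$.
\end{theorem}

The proof is in the appendix.

\section{Examples}\label{sec:examples}

The first example shows the obstruction in a small system, for a prescribed flat output. It also shows that the bound $d\le3$ in Theorem~\ref{thm:upper}b) cannot be raised.

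\begin{example}[A flat output with differential difference four]\label{ex:four}
Consider
\[
\dot x^1=u^1,\quad \dot x^2=u^2+x^4,\quad \dot x^3=u^3+x^5,\quad \dot x^4=u^4,\quad \dot x^5=u^5.
\]
On a suitable open set, let $\theta$ be a simple real root of $\theta^2\dot u^1-2\theta\dot u^2+\dot u^3=0$ with $\dot\theta\ne0$, and put $\beta=\theta^2u^1-2\theta u^2+u^3$. Differentiating $\beta$ gives
\[
u^2-\theta u^1=-\dot\beta/(2\dot\theta),\qquad u^3-\theta^2u^1=\beta-\theta\dot\beta/\dot\theta.
\]
Hence
\[
y=(x^1,\;x^2-\theta x^1,\;x^3-\theta^2x^1,\;\theta,\;\beta)
\]
is a flat output with $R=(1,2,2,2,2)$ and $\ddiff(y)=4$.

An iterated prolongation of length four with linearizing output $y$ would start with a function $\phi(x,u)$ that depends only on $y_{[0,R-1]}$. Differentiation with respect to $y^2_{[2]}$ and $y^3_{[2]}$ shows that $\phi$ is independent of $u^4$ and $u^5$. Differentiation with respect to $y^1_{[1]}$ then gives
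\[
\partial_{u^1}\phi+\theta\,\partial_{u^2}\phi+\theta^2\,\partial_{u^3}\phi=0.
\]
For fixed $(x,u)$, the root $\theta$ varies with $\dot u$. Thus $\partial_u\phi=0$, and no such prolongation exists.
\end{example}

The system in Example~\ref{ex:four} is linear, so another flat output avoids the obstruction. The additional equations in $\Sigma_{q,p}$ and $\Sigma_*$ serve to exclude such alternatives.

\begin{example}[The case $q=1$]
The core system reads
\[
\dot\xi=w,\qquad \dot s^0=u^0,\qquad \dot s^1=w^0w^4-4w^1w^3+3(w^2)^2+\xi^5,
\]
and \eqref{eq:root} becomes
\[
\theta^5=\theta^4\dot w^0-4\theta^3\dot w^1+6\theta^2\dot w^2-4\theta\,\dot w^3+\dot w^4.
\]
The system $\Sigma_{1,p}$ has $20+p$ inputs and $106+8p$ states. For every $p$, an endogenous dynamic feedback with at most $65$ states linearizes it at generic points. Every linearization by prolongations needs at least $p$ integrators.
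\end{example}

\section{Conclusion}\label{sec:conclusion}

At generic points, input transformations and prolongations linearize every flat system, and they do so with a minimal number of integrators if $\ddiff\le3$. For a fixed bound $\ddiff\le d$ with $d\ge65$, however, the number of prolongations can grow linearly with the number of inputs. Already for seven inputs, a flat system may admit no one-fold prolongation that lowers its differential difference. A general method for finding minimal flat outputs must therefore admit dynamic extensions that are not prolongations.

Three questions are not decided by these results. The first is whether $\dprol>\ddiff$ can occur with fewer than seven inputs, in particular with the three inputs studied in \cite{HGS26}. The second is the least $d$ for which $L(m,d)$ is unbounded in $m$, which lies between $4$ and $65$. The third is the growth in $d$ of $L(m,d)/m$ for large $m$, which lies between the orders $\sqrt d$ and $d$.

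\section*{Appendix}

We prove four lemmas and then Theorems~\ref{thm:main} and~\ref{thm:seven}. For a function $\lambda$ with values in $\Real^{M+1}$, put
\[
\gamma^i(\lambda)=(-1)^{q-i}\binom qi B(\lambda,w_{[q-i]}),\qquad 0\le i\le q.
\]
By \eqref{eq:parts}, every function or one-form $\alpha$ satisfies
\begin{equation}\label{eq:gamma}
B\bigl(w,D^q(\lambda\alpha)\bigr)=\sum_{i=0}^qD^i\bigl(\gamma^i(\lambda)\,\alpha\bigr).
\end{equation}
Equation \eqref{eq:root} reads $\theta^M+\gamma^0(\lambda(\theta))=0$. Its left-hand side is a monic polynomial of odd degree whose other coefficients are independent coordinates. It therefore has a simple real root at generic points.

Let $\theta$ be any smooth solution of \eqref{eq:root}. Differentiating \eqref{eq:root} shows that $\dd\theta$ is a nonzero multiple of the nonzero form $B(\lambda(\theta),\dd w_{[q]})$. Thus
\begin{equation}\label{eq:dtheta}
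0\ne\dd\theta\in\Span{\dd\xi_{[2q]}},
\end{equation}
and $\dot\theta\ne0$ at generic points.

\subsection*{A. A Flat Output of the Core System}

\begin{lemma}\label{lem:core}
Let $\theta$ be a simple real root of \eqref{eq:root} with $\dot\theta\neq0$. Put $\sigma^i=\gamma^i(\lambda(\theta))$ for $1\le i\le q$, and let $\sigma^0$ be any analytic function of $\theta,\sigma^1,\ldots,\sigma^q$. Define
\[
\mu=(\lambda(\theta),\sigma),\qquad b=(b_\xi,b_s)=v-\xi^0\mu.
\]
Then the core system has an analytic flat output $(\xi^0,\psi)$, with $3q+3$ components in $\psi$, such that $\mu$ and $b$ are functions of $\psi_{[0,3q]}$.
\end{lemma}

\begin{proof}
The vectors $\lambda_i=\partial_\theta^i\lambda(\theta)/i!$, $0\le i\le M$, form a triangular basis of $\Real^{M+1}$. They satisfy $D\lambda_i=(i+1)\dot\theta\lambda_{i+1}$ with $\lambda_{M+1}=0$. By \eqref{eq:kernel},
\begin{equation}\label{eq:orth}
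B(\lambda_i,\lambda_k)=0\quad\text{for }i+k\ne2q+2,\qquad B(\lambda_0,\lambda_{2q+2})=1.
\end{equation}
Write $\xi=\sum_ia^i\lambda_i$. Then $a^0=\xi^0$ and $b_\xi=\sum_{i\ge1}a^i\lambda_i$. We take
\[
\psi=(\theta,\;a^1,\;a^3,\ldots,a^{2q+2},\;b_s^0,\ldots,b_s^q).
\]
It remains to express $\sigma$, $a^2$ and $a^M$ by $\psi_{[0,3q]}$.

By \eqref{eq:orth}, $B(\lambda_0,\xi_{[l]})$ is the coefficient of $\lambda_{2q+2}$ in $\xi_{[l]}$. For $l\le2q$, it involves only $\theta,a^{2q+2-l},\ldots,a^{2q+2}$ and their derivatives up to order $l$. The values $l=q,\ldots,2q-1$ express $\sigma$ by $\psi_{[0,2q]}$. For $l=2q$, the coordinate $a^2$ occurs only in the term $\frac12(2q+2)!\,\dot\theta^{2q}a^2$. Hence \eqref{eq:root} expresses $a^2$ by $\psi_{[0,2q]}$.

The vector $D^q(\xi^0\lambda_0)$ lies in the span of $\lambda_0,\ldots,\lambda_q$, on which $B$ vanishes. Together with \eqref{eq:gamma}, this gives
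\[
\tfrac12B(w,w)=\tfrac12B(D^qb_\xi,D^qb_\xi)+\sum_{i=0}^qD^i\bigl(\gamma^i(\lambda_0)\,\xi^0\bigr).
\]
Insert this and $v=b+\xi^0\mu$ into the last equation of \eqref{eq:core}. By the choice of $\sigma$ and by \eqref{eq:root}, the terms containing $\xi^0$ cancel. What remains is
\[
\sum_{i=1}^qD^ib_s^i=\tfrac12B(D^qb_\xi,D^qb_\xi)+b_\xi^M.
\]
Since $\lambda_M$ is the last unit vector, $a^M$ occurs only in $b_\xi^M$, with coefficient one. The equation therefore expresses $a^M$ by $\psi_{[0,3q]}$. Finally, $v=b+\xi^0\mu$ parameterizes the state and the input.
\end{proof}

\subsection*{B. Restrictions on Arbitrary Flat Outputs}

In the next three lemmas, $y$ is any flat output of $\Sigma_{q,p}$ or $\Sigma_*$. We fix a component $y^j$ and write $\ord=\ord_j$ and $\partial_k=\partial/\partial y^j_{[k]}$, with $\partial_k=0$ for $k<0$.

\begin{lemma}\label{lem:second}
If $\ord F\le\tau$ and $k+l>2\tau+N$, then $\partial_k\partial_lF_{[N]}=0$.
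\end{lemma}

\begin{proof}
For $N=0$, one of $k,l$ exceeds $\tau$. The induction step follows from $\partial_kD=D\partial_k+\partial_{k-1}$, which gives
\[
\partial_k\partial_lD=D\partial_k\partial_l+\partial_{k-1}\partial_l+\partial_k\partial_{l-1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:force}
Let $\rho=\ord v\ge0$. Suppose that all vectors $\partial_kv$ with $k\ge\rho-q$ are multiples of one vector-valued function $\mu=(\lambda,\sigma)$. Then
\[
\sigma^i=\gamma^i(\lambda)\quad(1\le i\le q),\qquad \lambda^M+\gamma^0(\lambda)=0.
\]
In particular, if $\lambda=\lambda(\theta)$, then $\theta$ solves \eqref{eq:root}.
\end{lemma}

\begin{proof}
By assumption, $\dd v=\mu\alpha+\varepsilon$ with a one-form $\alpha$ of order $\rho$ and a tuple $\varepsilon$ of one-forms of order less than $\rho-q$. Apply $\dd$ to the last equation of \eqref{eq:core}. The terms coming from $\varepsilon$ have order less than $\rho$. By \eqref{eq:gamma}, the one-form
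\[
\sum_{i=1}^qD^i\bigl((\sigma^i-\gamma^i(\lambda))\,\alpha\bigr)-\bigl(\lambda^M+\gamma^0(\lambda)\bigr)\alpha
\]
thus has order less than $\rho$. If one of its $q+1$ coefficients were nonzero, the one with the largest index $i$ would give it order $\rho+i$.
\end{proof}

The next lemma separates prolongations from general endogenous feedback.

\begin{lemma}\label{lem:key}
In the situation of Lemma~\ref{lem:force}, let $\lambda=\lambda(\theta)$. If an iterated prolongation \eqref{eq:chain} ends in \eqref{eq:end}, then $\bar r^j\ge\rho+2q$.
\end{lemma}

\begin{proof}
Put $k=\bar r^j-\rho$. Since $\xi_{[q-1]}$ is part of the state, $k\ge q$. Suppose that $k<2q$. Define
\[
\Omega_l=\Span{\dd\xi_{[0,l]}},\qquad \Omega=\bigcup_l\Omega_l,\qquad Y_i=X_i+\Omega_{k-1}.
\]
The codistribution $Y_0$ arises from $X$ by prolonging $w$ exactly $k-q$ times. Since $\dd\phi_i\in X_i^{(1)}\subset Y_i^{(1)}$, each $Y_{i+1}$ equals $Y_i$ or is a one-fold prolongation of it. Thus every $Y_i$ is a state codistribution, and \eqref{eq:shift} applies to it. All one-forms in $Y_i$ have order less than $\rho+k$.

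We prove by induction that
\begin{equation}\label{eq:claim}
Y_i\cap\Omega=\Omega_{k-1}.
\end{equation}
This is clear for $i=0$. Assume that it holds for $i$.

\emph{Step 1:} Let $\omega\in Y_i^{(1)}\cap\Omega$. By \eqref{eq:split}, $\omega=D\omega'+\omega''$ with $\omega'\in\Omega$ and $\omega''\in\Omega_0\subset Y_i$. By \eqref{eq:shift}, $\omega'\in Y_i\cap\Omega=\Omega_{k-1}$, so $\omega\in\Omega_k$. With \eqref{eq:dtheta} and $k<2q$, we obtain
\begin{equation}\label{eq:notheta}
Y_i^{(1)}\cap\Omega=\Omega_k,\qquad \dd\theta\notin Y_i^{(1)}.
\end{equation}

\emph{Step 2:} Suppose that \eqref{eq:claim} fails for $i+1$. Since $\Omega_{k-1}\subset Y_{i+1}\subset Y_i^{(1)}$, it follows from \eqref{eq:notheta} that $Y_{i+1}$ contains a nonzero form
\[
\omega=\sum_{l=0}^M\pi_l\,\dd\xi^l_{[k]}.
\]
Both $Y_{i+1}$ and $\Span{\dd\xi_{[k]}}$ are spanned by differentials of functions of the state and input belonging to $Y_i$. We can therefore choose the $\pi_l$ to be such functions, i.e., $\dd\pi_l\in Y_i^{(1)}$.

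The coefficient of $\dd y^j_{[\rho+k]}$ in $\omega$ is $\sum_l\pi_l\,\partial_\rho\xi^l$, and it vanishes. Since $\partial_\rho\xi$ is a nonzero multiple of $\lambda(\theta)$, we get
\[
\sum_{l=0}^M\pi_l\,\theta^l=0.
\]
Thus $\theta$ is a root of a nonzero polynomial with coefficients $\pi_l$. On an open set where its multiplicity is constant, it is a simple root of this polynomial or of one of its derivatives. Hence $\dd\theta\in\Span{\dd\pi}\subset Y_i^{(1)}$. This contradicts \eqref{eq:notheta} and completes the induction.

In particular, \eqref{eq:notheta} holds for $i=\ell$. But $\xi$ is a function of $y_{[0,\bar R-1]}$, and so is $\theta=\partial_\rho\xi^1/\partial_\rho\xi^0$. Hence $\dd\theta\in X_\ell\subset Y_\ell^{(1)}$, a contradiction.
\end{proof}

\subsection*{C. Proofs of the Theorems}

We write $Q(\cdot,\cdot)$ for the symmetric bilinear forms associated with a tuple $Q$ of quadratic forms.

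\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Item a):} At a generic point, apply Lemma~\ref{lem:core} with $\sigma^0=\sum_{i=1}^q(\sigma^i)^2$. Then $Q(\mu)=0$, and hence
\[
\Phi(v)=\Phi(b)+g\,c_{[6q]},\qquad g=(\mu,\,2Q(b,\mu)).
\]
Both $\Phi(b)$ and $g$ are functions of $\psi_{[0,3q]}$. By \eqref{eq:parts},
\[
g\,c_{[6q]}=\sum_{i=0}^{6q}D^iG_i,\qquad G_i=(-1)^i\binom{6q}{i}g_{[6q-i]}\,c.
\]
Put $\tilde z=z-\sum_{i=4q}^{6q}D^{i-4q}G_i$. The tuple $y=(\psi,\tilde z,\zeta,\eta)$ has $m$ components. It is a flat output, since \eqref{eq:main} gives successively
\begin{align*}
c&=\dot\zeta+\|\dot\eta\|^2,& v&=b+c_{[6q]}\,\mu,\\
z&=\tilde z+\sum_{i=4q}^{6q}D^{i-4q}G_i,& e&=\tilde z_{[4q]}-\Phi(b)-\sum_{i=0}^{4q-1}D^iG_i.
\end{align*}
In these formulas, the highest state variables involve derivatives of at most the following orders:
\[
\begin{array}{c|ccc}
 &\psi&\tilde z&c\\\hline
c_{[6q-1]}&-&-&6q-1\\
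v_{[q-1]}&4q-1&-&7q-1\\
z_{[4q-1]}&9q-1&4q-1&6q-1\\
e_{[3q-1]}&12q-1&7q-1&7q-2
\end{array}
\]
The remaining states are $\zeta$ and $\eta_{[0,7q]}$, and $c$ has order one in $(\zeta,\eta)$. The entries of $R$ are therefore at most $12q$ for $\psi$, $7q$ for $\tilde z$, and $7q+1$ for $\zeta$ and $\eta$. With \eqref{eq:dims},
\[
\ddiff(y)\le12q(3q+3)+7q(5q+8)+(7q+1)(p+1)-n=33q^2+32q.
\]

\emph{Item b):} Consider an iterated prolongation \eqref{eq:chain} that ends in \eqref{eq:end}, where $y$ is now an arbitrary flat output. Fix $j$ and write $\bar r=\bar r^j$. We first show that
\begin{equation}\label{eq:slack}
\ord\xi^0\le\bar r-2q.
\end{equation}
Suppose instead that $\rho=\ord\xi^0>\bar r-2q$. All states have order at most $\bar r-1$. By \eqref{eq:ord} and \eqref{eq:main_a},
\[
\ord v\le\bar r-q,\qquad \ord e\le\bar r-3q,\qquad \ord z\le\bar r-5q.
\]
Let $k,l\ge\rho-q$. Then $k,l>\bar r-3q$, and thus $k+l>2(\bar r-5q)+4q$. Lemma~\ref{lem:second} applied to \eqref{eq:main_a} yields $\partial_k\partial_l\Phi(v)=0$. The linear components of $\Phi$ give $\partial_k\partial_lv=0$. The quadratic components then give $Q(\partial_kv,\partial_lv)=0$. Hence, at each point, all forms \eqref{eq:quadrics} vanish on the vector space
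\[
S=\Span{\partial_kv: k\ge\rho-q}.
\]

The vector $\mu=\partial_\rho v/\partial_\rho\xi^0\in S$ has first component one. By \eqref{eq:quadrics}, it has the form $\mu=(\lambda(\theta),\sigma)$. Let $\hat v=(\hat\xi,\hat s)\in S$ with $\hat\xi^0=0$. From $Q^1(\hat v)=Q^0(\hat v)=0$ we get $\hat\xi^1=0$ and $\hat s^1=\cdots=\hat s^q=0$. From $Q(\mu,\hat v)=0$ we then get $\hat\xi^{i+1}=\theta\hat\xi^i$ and $\hat s^0=0$. Thus $\hat v=0$, and $S$ is spanned by $\mu$.

In particular, $\ord v=\rho$, and Lemma~\ref{lem:key} applies. It gives $\bar r\ge\rho+2q$, contrary to our assumption. This proves \eqref{eq:slack}. By \eqref{eq:main_b}, it follows that $\ord c\le\bar r-8q$.

Next, we show that $\ord\dot\eta\le\ord c$. Suppose that $\tau=\ord\dot\eta>\ord c$. By \eqref{eq:main_b}, both $\zeta$ and $\eta$ have order at most $\tau-1$. Lemma~\ref{lem:second} gives $\partial_\tau^2\dot\zeta=0$ and $\partial_\tau^2\dot\eta=0$. Applying $\partial_\tau^2$ to $\dot\zeta=c-\|\dot\eta\|^2$ yields $\|\partial_\tau\dot\eta\|^2=0$, which contradicts the definition of $\tau$.

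Consequently, $\ord_j\eta_{[8q]}\le\bar r^j-1$ for every $j$. Therefore,
\[
X_\ell\supset X+\Span{\dd\eta_{[7q+1,8q]}}.
\]
The $qp$ functions $\eta_{[7q+1,8q]}$ are the inputs $u_\eta$ and their first $q-1$ derivatives. Their differentials are independent modulo $X$. Hence $\ell=\dim X_\ell-n\ge qp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seven}]
\emph{Flatness:} Let $\theta$ be a simple real root of \eqref{eq:root} with $\dot\theta\ne0$. The function $\sigma^1=B(\lambda(\theta),w)$ satisfies $|\sigma^1|\le6\|\lambda(\theta)\|\,\|w\|<\|\lambda(\theta)\|$. Apply Lemma~\ref{lem:core} with
\[
\sigma^0=\sqrt{\|\lambda(\theta)\|^2-(\sigma^1)^2}.
\]
Then $\tilde Q(\mu)=0$, and \eqref{eq:seven} becomes
\begin{equation}\label{eq:fiber}
z_{[3]}=\tilde\Phi(b)+g\,\xi^0,\qquad g=(\mu,\,2\tilde Q(b,\mu))=(\mu,\,2\tilde Q(v,\mu)).
\end{equation}

We claim that the $19$ components of $g$ are linearly independent over $\Real$. The functions $\theta$ and $\sigma^1$ have independent differentials, and $\sigma^0$ is not affine in $\sigma^1$. So the components of $\mu$ are linearly independent, i.e., the values of $\mu$ span $\Real^8$. Moreover, $\mu$ depends only on $(w,\dot w)$ and not on $v$. A linear relation among the components of $g$ thus splits into a relation among the components of $\mu$ and an identity $Q'(\cdot,\mu)=0$ for a linear combination $Q'$ of the forms \eqref{eq:quadrics7}. The first relation is trivial, and the identity forces $Q'=0$. This proves the claim.

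With $\chi=z_{[0,2]}\in\Real^{57}$, write \eqref{eq:fiber} as $\dot\chi=J\chi+h\,\xi^0+h_0$. Here $J$ is the block shift matrix, $h=(0,0,g)$, and $h,h_0$ depend only on $\psi$ and its derivatives. This is a linear time-varying system with the single input $\xi^0$. Wherever
\[
\Delta=\det\bigl(h,(J-D)h,\ldots,(J-D)^{56}h\bigr)\ne0,
\]
it has a phase-variable form \cite{Sil66}. That is, there is a linear function $\omega$ of $\chi$ such that $\chi$ and $\xi^0$ are affine functions of $\omega_{[0,57]}$, with all coefficients depending only on $\psi$ and its derivatives. Then $(\omega,\psi)$ is a flat output of $\Sigma_*$.

It remains to show that the analytic function $\Delta$ is not identically zero. Adjoin an independent variable $t$ with $Dt=1$. Multiplication by $\exp(-Jt)$ shows that $\Delta$ is a nonzero constant multiple of the Wronskian of the $57$ components of $(t^2g,tg,g)$. In a differential field, a Wronskian vanishes only if its entries are linearly dependent over the constants \cite{Kap57}. We use the field of meromorphic functions of $t$ and finitely many derivatives of $\psi$ on a connected neighborhood. By \eqref{eq:ord}, its constants are the real numbers. The claim above therefore gives $\Delta\not\equiv0$.

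\emph{Lower bound:} Let $y$ be a flat output of an iterated prolongation of length $\ell\ge1$. Let $R$ and $\bar R$ be its multi-indices for $\Sigma_*$ and for the prolonged system, respectively. Fix $j$ and put $\rho=\ord v$. By \eqref{eq:seven}, $\ord z=\rho-3$. Since the state depends on $y^j$, the order $\rho$ is finite, and $r^j=\rho+1$.

Lemma~\ref{lem:second} gives $\partial_k\partial_l\tilde\Phi(v)=0$ for $k,l\ge\rho-1$. As before, all forms \eqref{eq:quadrics7} vanish on $S=\Span{\partial_\rho v,\partial_{\rho-1}v}$. By the first form, $S$ projects injectively to the $\xi$-space. By the other ten, its image lies in the cone consisting of the multiples of the vectors $\lambda(\theta)$ and of $\lambda_\infty=(0,\ldots,0,1)$.

This cone contains no plane. Indeed, such a plane would contain a nonzero vector with $\xi^0=0$, hence $\lambda_\infty$, and also some $\lambda(\theta)$. But $\lambda(\theta)+\lambda_\infty$ is not in the cone.

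Thus $S$ is spanned by one vector $\mu=(\lambda,\sigma)$, and Lemma~\ref{lem:force} applies. It excludes $\lambda=\lambda_\infty$, for which $\lambda^M+\gamma^0(\lambda)=1$. After normalization, $\lambda=\lambda(\theta)$, where $\theta$ solves \eqref{eq:root}, and
\begin{equation}\label{eq:circle}
(\sigma^0)^2+B(\lambda(\theta),w)^2=\|\lambda(\theta)\|^2.
\end{equation}

Let $\phi(x,w,u^0)$ be the function prolonged in the first step. We claim that $\ord\phi=\rho+1$. The states have order at most $\rho$, so otherwise
\begin{equation}\label{eq:phi}
\sum_{i=0}^5\theta^i\,\partial_{w^i}\phi+\sigma^0\,\partial_{u^0}\phi=0.
\end{equation}
By \eqref{eq:dtheta}, $\theta$ runs through an interval when $\dot w$ varies and the state and input are fixed.

Suppose that $\partial_{u^0}\phi\ne0$. Then \eqref{eq:phi} makes $\sigma^0$ a real polynomial $P_0$ in $\theta$. Put $P_1=B(\lambda(\theta),w)$. By \eqref{eq:circle}, $P_1+\mathrm{i}P_0$ divides the fixed polynomial $\|\lambda(\theta)\|^2$ in $\mathbb{C}[\theta]$. That polynomial has finitely many monic divisors. Hence $P_1$ lies in a fixed finite union of real vector spaces of dimension at most two. But as $w$ varies, $P_1$ runs through an open set of polynomials of degree at most four, which is impossible.

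Hence $\partial_{u^0}\phi=0$, and \eqref{eq:phi} gives $\partial_w\phi=0$. This contradicts $\dd\phi\notin X$ and proves the claim.

Since $\phi$ is a state of the prolonged system, $\bar r^j\ge\rho+2=r^j+1$. This holds for all seven components of $y$. Therefore,
\[
|\bar R|-(n+\ell)\ge|R|-n+7-\ell\ge\ddiff(\Sigma_*)+7-\ell.
\]
The system $\Sigma_*$ is not SFL, since otherwise it would have an SFL one-fold prolongation, contrary to this inequality. For an SFL iterated prolongation the left-hand side is zero, which gives $\dprol(\Sigma_*)\ge\ddiff(\Sigma_*)+7$.
\end{proof}

\end{document}
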